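\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\note}{\noindent{\bf Note: }}
\begin{document}

\title{Calibration, Prevalence, and Surplus Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the common priors under which a seller can bring expected revenue arbitrarily close to expected surplus in every single-object auction with bounded private values. Type spaces are arbitrary standard Borel spaces, and beliefs need not be continuous. The conditions concern plans for misreporting whose marginals are bounded by a multiple of the prior. For a risk neutral bidder, no untruthful plan may be calibrated. For a bidder with a known concave utility that is unbounded below and not affine near zero, no untruthful plan may have a bounded likelihood ratio. We then resolve the measure-theoretic genericity of extraction for priors with densities on a product of cubes. With risk neutral bidders, extraction is prevalent in $L^p$ for $1\le p<\infty$ and in $C^\alpha$ for $\alpha\ge0$. With risk averse bidders it is prevalent in $L^p$, but fails for every positive continuous density. The condition of McAfee and Reny (1992) is prevalent among positive $C^\alpha$ densities when $\alpha>0$, but not when $\alpha=0$.
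\end{abstract}

\section{Introduction}

A seller who knows how bidders' types are correlated can use side bets to recover their information rents. Cr\'emer and McLean (1985, 1988) showed that with finitely many types and risk neutral bidders this is possible for all valuations exactly when beliefs are convexly independent. With enough states, that condition holds outside a set of priors of Lebesgue measure zero. The force of their result comes from having both parts: an exact condition, and a proof that almost every prior satisfies it.

With infinitely many types, both parts are incomplete. McAfee and Reny (1992) consider a compact type space and continuous beliefs. They show that every type's rent can be made uniformly small if and only if no type's belief is an average of other types' beliefs. Lopomo, Rigotti, and Shannon (2022a), who call this condition probabilistic independence, give two new proofs, one geometric and one based on duality. They also propose using such methods beyond risk neutrality. But a seller cares about expected revenue, and for that purpose a uniform bound on rents is more than she needs.

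On the second part, the literature has divided along the notion of genericity used. Heifetz and Neeman (2006) show that extraction is measure-theoretically negligible, or shy, among priors on the universal type space. Chen and Xiong (2013) show that approximate extraction is topologically generic there, and Gizatulina and Hellwig (2017) show the same for probabilistic independence. These results do not say whether almost every density, in the standard auction model with a continuum of values, permits extraction.

In this paper we supply both parts for the seller's expected revenue. We first characterize the priors that permit extraction, on arbitrary standard Borel type spaces (Theorem \ref{char}). Call a plan for misreporting calibrated if, given any report, the other bidders' types are distributed as the reported type believes. Extraction from a risk neutral bidder is possible exactly when every calibrated plan is truthful, among plans with marginals bounded by a multiple of the prior. In the reduced form of McAfee and Reny, the least expected rent equals the supremum of the gains from such plans (Theorem \ref{rent}). For a risk averse bidder, whose utility is known, unbounded below, and not affine near zero, calibration is replaced by a bound on a likelihood ratio. This condition does not depend on the degree of risk aversion. It holds for normally distributed types as soon as each is correlated with another.

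We then show that almost every density permits extraction (Theorem \ref{prev}). There is a single random density such that mixing any given prior with it, in any proportion, permits extraction with probability one. For risk neutral bidders this holds in a broad class of Banach spaces of densities, including $L^p$ and $C^\alpha$. The reason is the theorem of Dvoretzky and Rogers, which holds in every infinite-dimensional normed space. For risk averse bidders it holds in $L^p$, $p<\infty$.

This could not have been proved by way of probabilistic independence. That condition is prevalent among positive densities with any H\"older smoothness (Theorem \ref{holder}). Among positive continuous densities, however, it fails on a set that is not shy, even if null sets of types may be discarded (Theorem \ref{nonshy}). Almost all priors in that set permit extraction nonetheless.

Our duality arguments follow Rahman (2012), who introduced undetectable deviations on arbitrary type spaces, and Lopomo, Rigotti, and Shannon (2022a). What is new is the bound on the marginals, which makes the condition exact for expected revenue, and the treatment of risk aversion. Theorem \ref{rent} is a relative of the persuasion duality of Dworczak and Kolotilin (2024). The use of large fines on rare events is due to Mirrlees (1999). Risk aversion with finitely many correlated types is studied by Robert (1991) and Es\H{o} (2005). Our genericity proof goes through completeness of conditional distributions, which Chen et al.\ (2014) and Andrews (2017) show is generic within families built on fixed bases. The geometric fact behind it is related to work of Pi\~neiro and Rodr\'iguez-Piazza (1992) on ranges of vector measures.

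Section 2 collects the mathematical results we use, and section 3 gives the model. Section 4 contains the characterization and section 5 the genericity results. Section 6 discusses their scope. Two proofs are in the appendix.

\section{Preliminaries}

All measurable spaces are standard Borel, and all functions on them are Borel. For such a space $S$, $\Delta(S)$ is the set of probability measures, $B(S)$ the set of bounded functions, and $B_+(S)$ the set of nonnegative bounded functions. We write $\pi\cdot z=\int z\,d\pi$, and use the same notation when $\pi$ is a density.

Our notion of ``almost every'' is that of Anderson and Zame (2001), which extends Hunt, Sauer, and Yorke (1992) to convex sets.

\begin{definition}
Let $\D$ be a convex, completely metrizable subset of a Banach space $E$. A Borel set $N\subseteq\D$ is \emph{shy} if for each $c\in\D$ and $\delta\in(0,1]$ there is a Borel probability measure $\mu$ such that
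\begin{itemize}
\item[(i)] the support of $\mu$ is compact, has full measure, and lies in $c+\delta(\D-c)$ and within distance $\delta$ of $c$;
\item[(ii)] $\mu(N+x)=0$ for all $x\in E$.
\end{itemize}
Subsets of shy Borel sets are also called shy. A set is \emph{prevalent} if its complement in $\D$ is shy.
\end{definition}

\note Countable unions of shy sets are shy. In finite dimensions, shy means Lebesgue null in the affine hull of $\D$.

We use the minimax theorem of Fan (1953) in the following form. A function on a product of two convex sets that is affine in each argument has a value if one of the sets is compact and the function is continuous in that argument. We also use two classical results.

\begin{theorem}\label{balayage}
Let $X$ be a compact metric space, and let $\mathcal{S}\subseteq C(X)$ be a convex cone that contains the nonnegative constants and is closed under finite minima. Let $\mu,\nu$ be finite measures with $\int\phi\,d\nu\le\int\phi\,d\mu$ for all $\phi\in\mathcal{S}$. Then there is a Borel family of finite measures $(M_x)$ with $\nu=\int M_x\,\mu(dx)$ and $\int\phi\,dM_x\le\phi(x)$ for all $x\in X$ and $\phi\in\mathcal{S}$.
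\end{theorem}

See Strassen (1965) and Meyer (1966, Chapter XI).

\begin{theorem}\label{DR}
In any infinite-dimensional normed space, for each $\eta>0$ there are nonzero vectors $z_1,\dots,z_N$ with $\sum_k\|z_k\|=1$ and $\|\sum_k\pm z_k\|\le\eta$ for all choices of signs.
\end{theorem}

This is the finite form of the theorem of Dvoretzky and Rogers (1950).

\section{Set-up and Independence Notions}

There are $n\ge2$ bidders for one object. Bidder $i$ has a type $t_i\in T_i$. Types are drawn from a common prior $P$ with marginals $m_i$. We fix a version $\pi_i(t_i)\in\Delta(T_{-i})$ of each bidder's conditional belief. When discussing one bidder we drop the index, and write $S=T_{-i}$ for the set of \emph{states}.

A valuation is a function $\theta_i:T_i\to[0,1]$. If $q_i\in\{0,1\}$ indicates whether bidder $i$ gets the object and $x_i$ is his payment, his utility is $u_i(\theta_iq_i-x_i)$. The seller knows $u_i$, and each bidder is of one of two kinds.

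\begin{definition}
A bidder is \emph{risk neutral} if $u(w)=w$. He is \emph{risk averse} if $u$ is concave and strictly increasing on an interval $(-w_0,\infty)$, $0<w_0\le\infty$, is unbounded below there, and is not affine in any neighborhood of $0$. In that case we set $u=-\infty$ outside the interval, and normalize so that $u(0)=0$ and $u(w)\le w$.
\end{definition}

\note Exponential utility, logarithmic utility with finite wealth, and piecewise linear loss aversion all qualify.

A mechanism specifies $(q_i,x_i)_i$ as a function of the reported types and an independent random draw, with $\sum_iq_i\le1$ and bounded payments. We require Bayesian incentive compatibility and nonnegative interim utility for every type. Expected revenue is then at most $\E\max_i\theta_i$.

\begin{definition}
The prior \emph{permits extraction} if, for every profile of valuations, the supremum of expected revenue over mechanisms is $\E\max_i\theta_i$.
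\end{definition}

Our conditions on beliefs concern the ways in which a bidder might misreport. Throughout, $r$ is a report and $t$ a true type.

\begin{definition}
A \emph{plan} is a finite measure $\gamma(dr,dt)$ on $T\times T$ each of whose marginals is at most a constant multiple of $m$. It is \emph{truthful} if it is concentrated on the diagonal. Let $\gamma_r\in\Delta(T)$ be the conditional distribution of $t$ given $r$. The plan is \emph{calibrated} if
\[
\int\pi(t)\,\gamma_r(dt)=\pi(r)\quad\text{for $\gamma$-almost every }r,
\]
and \emph{dominated} if there is a constant $C$ such that
\[
\int\pi(t)\,\gamma_r(dt)\le C\pi(r)\quad\text{for $\gamma$-almost every }r.
\]
\end{definition}

\note Both properties are preserved when a plan is scaled or restricted to a set of reports. Since $T$ has a countable separating family of sets, a plan is truthful if and only if $\gamma(B^c\times B)=0$ for every $B\subseteq T$.

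\begin{definition}
Types satisfy \emph{calibrated independence} if every calibrated plan is truthful. They satisfy \emph{tail independence} if every dominated plan is truthful. They satisfy \emph{probabilistic independence} if, for each $r\in T$, the only $\mu\in\Delta(T)$ with $\int\pi(t)\mu(dt)=\pi(r)$ is $\delta_r$.
\end{definition}

\note Tail independence and probabilistic independence each imply calibrated independence. Suppose $T$ and $S$ are finite and $m$ has full support. Then calibrated independence is convex independence. Tail independence says that the support of one type's belief is never contained in that of another's.

We also use the reduced form of McAfee and Reny. A risk neutral agent has a bounded surplus $v:T\to[0,\infty)$, and must choose a contract from a finite menu in $B(S)$ in order to receive it. His expected payment is then a function in
\[
\K=\Big\{\phi(t)=\min_{1\le l\le L}\pi(t)\cdot c_l\ :\ L<\infty,\ c_l\in B(S)\Big\},
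\]
and he participates when $\phi(t)\le v(t)$. Let $\K_+$ be the subset of $\K$ obtained from contracts in $B_+(S)$. Both are convex cones closed under finite minima. The revenue attainable when nearly all types participate is
\[
R(v)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\int_{\{\phi\le v\}}\phi\,dm\ :\ \phi\in\K,\ m(\phi>v)\le\varepsilon\Big\}.
\]

The following example shows why the marginals of a plan are restricted.

\noindent{\bf Example 1: } Let $T=\{0,1,2,\dots\}$ and $S=\{1,2,\dots\}$, and let $m$ have full support. For $k\ge1$ let $\pi(k)=\delta_k$, and let $\pi(0)=\sum_ka_k\delta_k$ with all $a_k>0$. Probabilistic independence fails at the type $0$, which has positive probability.

An untruthful calibrated plan must have $\gamma(0,k)$ proportional to $a_k$ for $k\ge1$. Thus calibrated independence holds exactly when $\inf_km(k)/a_k=0$. To see why this matters, let $v(0)=0$ and $v(k)=1$ for $k\ge1$. Offer the two contracts $1$ and $1-\one_{\{k\}}/a_k$. Every type other than $k$ pays his whole surplus. Type $k$ receives the large rent $1/a_k$, but this costs the seller only $m(k)/a_k$. \hfill$\diamondsuit$

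\section{Duality and General Type Spaces}

In this section we characterize the priors that permit extraction. Separating menus from a revenue target produces an inequality between two measures on $T$. The first lemma turns that inequality into a plan. Its proof is in the appendix.

\begin{lemma}\label{coupling}
Let $\mu,\nu$ be finite measures on $T$ with $\int\phi\,d\nu\le\int\phi\,d\mu$ for all $\phi\in\K_+$. Then there are finite measures $(L_r)$ on $T$, depending measurably on $r$, with $\nu=\int L_r\,\mu(dr)$ and
\[
\int\pi(t)\,L_r(dt)\le\pi(r)\quad\text{for $\mu$-almost every }r.
\]
If the hypothesis holds for all $\phi\in\K$, the last inequality can be taken to be an equality.
\end{lemma}

We begin with the least expected rent in the reduced form.

\begin{theorem}\label{rent}
For every bounded $v\ge0$,
\[
\int v\,dm-R(v)=\sup_\gamma\int\big(v(t)-v(r)\big)\,\gamma(dr,dt),
\]
where $\gamma$ ranges over calibrated plans under which $t$ has distribution $m$.
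\end{theorem}

\begin{proof}
Let $V=\sup v$, and let $I$ be the infimum of $\int v(r)\,d\gamma$ over these plans. We must show that $R(v)=I$.

Fix such a plan, with report marginal $\mu\le Cm$, and fix $\phi\in\K$ with $m(\phi>v)\le\varepsilon$. Replacing $\phi$ by $\min(\phi,V+1)$ changes neither participation nor revenue, so assume $\phi\le V+1$. Let $c(r)$ be a cheapest contract for type $r$. By calibration,
\[
\int\phi\,dm\le\int\pi(t)\cdot c(r)\,d\gamma=\int\phi\,d\mu\le\int v\,d\mu+(V+1)C\varepsilon.
\]
Revenue is at most $\int\phi\,dm$, because $\phi>0$ for types who stay out. Hence $R(v)\le I$.

For the converse, fix $C>1$. The set of $h\in L^\infty(m)$ with $0\le h\le C$ is weak$^*$ compact. Apply the minimax theorem to $\int[\phi+(v-\phi)h]\,dm$. Since $\K$ is a cone,
\[
\sup_{\phi\in\K}\int\big[\phi-C(\phi-v)^+\big]dm=\min_h\int vh\,dm,
\]
where the minimum is over those $h$ with $\int\phi\,dm\le\int\phi h\,dm$ for all $\phi\in\K$. For each such $h$, Lemma \ref{coupling} with $\mu=hm$ and $\nu=m$ gives a calibrated plan $\mu(dr)L_r(dt)$ with marginals $hm$ and $m$. So the common value is at least $I$.

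Given $\delta>0$, choose $\phi$ with $\int[\phi-C(\phi-v)^+]dm\ge I-\delta$. As $\phi\le v+(\phi-v)^+$ and $I\ge0$,
\[
(C-1)\int(\phi-v)^+dm\le V+\delta.
\]
Lower every contract by $\delta$. The set $N=\{\phi-\delta>v\}$ of types who stay out satisfies $m(N)\le(V+\delta)/(\delta(C-1))$. Revenue is at least
\[
\int\phi\,dm-\delta-\int(\phi-v)^+dm-Vm(N)\ \ge\ I-2\delta-Vm(N).
\]
Now let $C\to\infty$, and then $\delta\to0$.
\end{proof}

A risk averse bidder must be screened without being exposed to much risk. Tail independence provides fines that accomplish this.

\begin{lemma}\label{fines}
Suppose types satisfy tail independence. For each $B\subseteq T$,
\[
\inf_{\phi\in\K_+}\Big\{\int_{B^c}\phi\,dm+\int_B(1-\phi)^+dm\Big\}=0.
\]
\end{lemma}

\begin{proof}
The second integral is the maximum of $\int h(1-\phi)\,dm$ over $0\le h\le\one_B$. By the minimax theorem, the infimum is the maximum of $\int h\,dm$ over those $h$ for which
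\[
\int\phi h\,dm\le\int_{B^c}\phi\,dm\quad\forall\phi\in\K_+.
\]
Suppose some nonzero $h$ qualifies. Apply Lemma \ref{coupling} with $\mu=\one_{B^c}m$ and $\nu=hm$. Then $L_r(T)\le1$ for almost every $r$, so $\mu(dr)L_r(dt)$ is a nonzero plan concentrated on $B^c\times B$. For large $C$, its restriction to the reports with $L_r(T)\ge1/C$ is still nonzero, and is dominated. This contradicts tail independence.
\end{proof}

We can now give the characterization.

\begin{theorem}\label{char}
The prior permits extraction if and only if the types of each risk neutral bidder satisfy calibrated independence and the types of each risk averse bidder satisfy tail independence.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Fix valuations and $\varepsilon>0$. Choose a finite grid $0=p_0<p_1<\cdots$ in $[0,1]$ that comes within $\varepsilon$ below every point of $[0,1]$, such that no $\theta_i$ has an atom at a positive grid point. Let $b_i(t_i)$ be $\theta_i(t_i)$ rounded down to the grid. Let $A_i(p)$ be the set of $t_{-i}$ at which $p>b_j(t_j)$ for all $j<i$ and $p\ge b_j(t_j)$ for all $j>i$. This set increases with $p$. At each type profile exactly one bidder has $t_{-i}\in A_i(b_i)$, and his $b_i$ is the largest.

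We give each bidder a finite menu of contracts. Each contract specifies his allocation and payment as functions of $t_{-i}$, and the menu includes the null contract. We will show that
\begin{itemize}
\item[(a)] each type has an optimal contract that awards the object only on $A_i(b_i)$;
\item[(b)] with these choices, the bidder's expected payment is at least $\E[b_i\one_{A_i(b_i)}]-3\varepsilon$.
\end{itemize}
Assign to each report the contract in (a). The resulting mechanism is feasible, incentive compatible, and individually rational. By (b), its revenue is at least $\E\max_i\theta_i-(3n+1)\varepsilon$. We now fix $i$ and drop the index.

Suppose the bidder is risk neutral. Let $\kappa(s)$ be the least grid point $p$ with $s\in A(p)$, or $\infty$ if there is none. Let him choose any grid point $p$, and receive the object at price $\kappa$ on $A(p)$. The choice $p=b(t)$ is optimal, and gives the surplus $v(t)=\pi(t)\cdot(\theta(t)-\kappa)^+$. By Theorem \ref{rent}, $R(v)=\int v\,dm$. So there is a finite menu of entry fees that raises at least $\int v\,dm-\varepsilon$ and excludes a set of types of probability at most $\varepsilon$. Offer all pairs consisting of a fee and a grid point. Then (a) holds, and the expected payment is at least $\E[\theta\one_{A(b)}]-2\varepsilon$.

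Suppose instead that he is risk averse. Write $Q(t)=\pi(t)(A(b(t)))$, and let
\[
G_\delta=\{t:u(\theta(t)-b(t))\,Q(t)\le2\delta\}.
\]
As $\delta\downarrow0$, these sets decrease to the set where $\theta=b$ or $Q=0$. On that set $bQ=0$ almost surely, by the choice of grid. Fix $\delta>0$ with $\int_{G_\delta}bQ\,dm\le\varepsilon$.

Apply Lemma \ref{fines} to each set $\{b>p_k\}$, and multiply the resulting functions by $3$. By Markov's inequality, we obtain $\phi_k(t)=\min_l\pi(t)\cdot y_{kl}$ with $y_{kl}\in B_+(S)$ and a set $N$ with $m(N)\le\varepsilon$ such that, for $t\notin N$ and all $k$,
\[
\phi_k(t)\le\delta\ \text{ if }b(t)\le p_k,\qquad \phi_k(t)>2\ \text{ if }b(t)>p_k.
\]
Contract $(k,l)$ is as follows. On $F_{kl}=\{y_{kl}>1\}$, the bidder does not get the object and pays the fine $x>0$ with $u(-x)=-y_{kl}$. This fine exists and is bounded, because $u$ is unbounded below and $y_{kl}$ is bounded. Off $F_{kl}$, he gets the object at price $p_k$ on $A(p_k)$, and otherwise pays nothing. His expected utility is
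\begin{equation}\label{payoff}
u(\theta(t)-p_k)\,\pi(t)\big(A(p_k)\setminus F_{kl}\big)-\pi(t)\cdot(y_{kl}\one_{F_{kl}}).
\end{equation}
If $p_k>\theta(t)$, this is no better than the null contract. This gives (a).

For (b), take $t\notin N\cup G_\delta$, with $b(t)=p_k$. A contract with a lower price has expected fine term greater than $1$ in (\ref{payoff}), and so gives negative utility. The contract $(k,l)$ attaining $\phi_k(t)$ has $\pi(t)(F_{kl})\le\delta$, and so gives at least $u(\theta(t)-p_k)Q(t)-2\delta>0$. Hence he chooses some contract $(k,l')$. Since its utility is nonnegative,
\[
\pi(t)(F_{kl'})\le\pi(t)\cdot(y_{kl'}\one_{F_{kl'}})\le u(\theta(t)-p_k)\le\varepsilon.
\]
He therefore pays at least $b(t)Q(t)-\varepsilon$ in expectation. All payments are nonnegative, so (b) follows.

\emph{Necessity.} Suppose bidder 1 has an untruthful plan $\gamma$ that is calibrated if he is risk neutral, and dominated if he is risk averse. Choose $B$ with $\gamma(B^c\times B)>0$. After restricting and scaling, we may assume that all reports lie in $B^c$ and that both marginals are at most $m_1$. Let $g=\gamma(B^c\times B)>0$. Set $\theta_1=1$ on $B$, $\theta_1=1/2$ on $B^c$, and $\theta_j=0$ for $j\ne1$.

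Consider a mechanism with revenue at least $\E\theta_1-\varepsilon$. Write $q=q_1$, and let $w=\theta_1(r)q-x_1$, a function of bidder 1's report $r$, the state, and the random draw. Let $U\ge0$ be his interim utility. Individual rationality gives $\E x_j\le0$ for $j\ne1$, so $\E[\theta_1(1-q)]+\E w\le\varepsilon$ under truthful play. Also $\E w\ge\E u(w)=\E U\ge0$. Hence
\begin{equation}\label{small}
\E(1-q)\le2\varepsilon,\qquad0\le\E U\le\E w\le\varepsilon,\qquad\E[w-u(w)]\le\varepsilon.
\end{equation}

Let $\E_\gamma$ denote integration when $(r,t)$ is drawn from $\gamma$ and the state from $\pi(t)$. For any nonnegative function $H$ of the report, the state, and the draw, $\E_\gamma H\le C\,\E H$, with $C=1$ in the calibrated case. Integrating the incentive constraints gives
\begin{equation}\label{ic}
\varepsilon\ \ge\ \int U(t)\,d\gamma\ \ge\ \E_\gamma\,u\big(w+\tfrac12\one_B(t)\,q\big).
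\end{equation}
In the risk neutral case, calibration gives $\E_\gamma w=\int U(r)\,d\gamma\ge0$. Then (\ref{small}) and (\ref{ic}) give $\varepsilon\ge g/2-\varepsilon$, so $\varepsilon$ cannot be small.

In the risk averse case, suppose there are such mechanisms with $\varepsilon\to0$. The function $\rho(w)=w-u(w)$ is convex and nonnegative, and $\rho(0)=0$. It is strictly positive on at least one side of $0$, since $u$ is not affine near $0$. On that side, convexity gives $|w|\le\eta+C_\eta\rho(w)$ for each $\eta>0$. By (\ref{small}), one of $\E w^+$ and $\E w^-$ tends to $0$. As $\E w\to0$, both do. Thus $\E|w|\to0$, and $\E|u(w)|\le\E|w|+\E\rho(w)\to0$. The same limits hold under $\E_\gamma$.

By concavity, $u(w+\frac12)-u(w)\ge u(1)-u(\frac12)>0$ for $w\le\frac12$. So the right side of (\ref{ic}) is at least
\[
-\E_\gamma|u(w)|+\big(u(1)-u(\tfrac12)\big)\Big(g-\E_\gamma(1-q)-\E_\gamma\one_{\{w>1/2\}}\Big).
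\]
This has a positive limit, contradicting (\ref{ic}).
\end{proof}

\note If the prior has a density that is bounded above and away from zero on a product of cubes, the plan $m\otimes m$ is dominated. Such a prior never permits extraction when some bidder is risk averse. The next example shows that the conclusion is reversed for the most familiar unbounded model.

\noindent{\bf Example 2: } Let $(t_1,\dots,t_n)$ be a nondegenerate normal vector in which each $t_i$ is correlated with some $t_j$, $j\neq i$. Then $\pi(t)$ is normal with mean $a+\beta t$ and covariance $\Sigma$, where $\beta\ne0$. The density of $\int\pi(t)\gamma_r(dt)$ with respect to $\pi(r)$ is
\[
\int\exp\Big((t-r)\,\ell(s)-\tfrac12(t-r)^2\beta'\Sigma^{-1}\beta\Big)\gamma_r(dt),
\]
where $\ell(s)=\beta'\Sigma^{-1}(s-a-\beta r)$. Unless $\gamma_r=\delta_r$, this diverges as $\ell\to\infty$ or as $\ell\to-\infty$. So tail independence holds. The prior permits extraction, however weak the correlation and however risk averse the bidders. \hfill$\diamondsuit$

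Example 1 needed infinitely many states. With finitely many, calibrated independence differs from the classical condition only through null sets. We prove this in the appendix.

\begin{theorem}\label{finite}
Let $S$ be finite. Types satisfy calibrated independence if and only if there is a set $A$ with $m(A)=1$ such that $\pi(r)\notin\mathrm{co}\{\pi(t):t\in A\setminus\{r\}\}$ for each $r\in A$.
\end{theorem}

\section{Prevalence and Priors with Densities}

In this section each $T_i$ is a cube $[0,1]^{d_i}$ with $d_i\ge1$, and $\Omega=\prod_iT_i$. Let $E$ be a Banach space of integrable functions on $\Omega$, and let $\D(E)$ be the set of probability densities in $E$. Having fixed a bidder, we write functions on $\Omega$ as $f(t,s)$, with $t\in T$ and $s\in S$. For $z\in B(S)$ let
\[
f[z](t)=\int f(t,s)z(s)\,ds.
\]
If $f$ is a density, then $m$ has density $f[1]$, and $\pi(t)\cdot z=f[z](t)/f[1](t)$ almost surely.

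\begin{definition}
The function $f$ is \emph{complete} if, for each bidder, $\{f[z]:z\in B(S)\}$ is dense in $L^1(T)$. It is \emph{positively complete} if, for each bidder, every nonnegative function in $L^1(T)$ is a limit of functions $f[z]$ with $z\in B_+(S)$.
\end{definition}

\begin{lemma}\label{complete}
Under a complete density, all bidders' types satisfy calibrated independence. Under a positively complete density, they satisfy tail independence.
\end{lemma}

\begin{proof}
Fix $B\subseteq T$. Choose $z_k$ with $f[z_k]\to\one_Bf[1]$ in $L^1(T)$, nonnegative in the second case. Then $\pi(\cdot)\cdot z_k\to\one_B$ in $L^1(m)$. Let $\gamma$ be calibrated in the first case, with $C=1$, and dominated in the second. Its marginals are bounded by a multiple of $m$, so
\[
\gamma(B^c\times B)=\lim_k\int_{B^c\times T}\pi(t)\cdot z_k\,d\gamma\le C\lim_k\int_{B^c\times T}\pi(r)\cdot z_k\,d\gamma=0.\qedhere
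\]
\end{proof}

We need only weak assumptions on the space of densities.

\begin{definition}
The space $E$ is \emph{regular} if for each bidder there are a constant $K$ and an infinite-dimensional Banach space $Y$, continuously included in $L^1(S)$, such that
\begin{itemize}
\item[(i)] each $g\in Y$ is a difference of nonnegative elements of $Y$ with norms at most $K\|g\|_Y$;
\item[(ii)] for each polynomial $e$ on $T$, the map $\xi\mapsto e(t)\xi(s)$ is bounded from $Y$ to $E$;
\item[(iii)] for each $f\in E$, $f(t,\cdot)\in Y$ for almost every $t$, and $\|f(t,\cdot)\|_Y$ is bounded by a function of $t$ with integral at most $K\|f\|_E$.
\end{itemize}
\end{definition}

\note The spaces $L^p(\Omega)$, $1\le p<\infty$, and $C^\alpha(\Omega)$, $0\le\alpha<\infty$, are regular, with $Y=L^p(S)$ and $Y=C^\alpha(S)$. For $\alpha$ not an integer, $C^\alpha$ is the H\"older space. By (iii), a regular space is continuously included in $L^1(\Omega)$, so $\D(E)$ is closed.

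The key step is to find a random pattern in the states, together with a bet that detects this pattern and is nearly blind to any pattern fixed in advance.

\begin{lemma}\label{test}
Let $E$ be regular, and fix a bidder and $\eta>0$. There is a random pair $(\xi,z)\in Y\times B(S)$, taking finitely many values, with
\[
\xi\ge0,\qquad\|\xi\|_Y\le K,\qquad\xi\cdot z=1,\qquad\E|g\cdot z|\le\eta\|g\|_Y\quad\forall g\in Y.
\]
If $E=L^p(\Omega)$ with $p<\infty$, we can take $z\ge0$.
\end{lemma}

\begin{proof}
Elements of $B(S)$ define continuous functionals on $Y$. These separate points, and so form an infinite-dimensional subspace of $Y^*$. By Theorem \ref{DR}, there are $z_1,\dots,z_N\in B(S)$ whose dual norms are positive and sum to $1$, with
\[
\sum_k|g\cdot z_k|\le\tfrac{\eta}{4}\|g\|_Y\quad\forall g\in Y.
\]
Choose a unit vector of $Y$ on which $z_k$ is at least $\|z_k\|/2$. By (i), there is $\xi_k\ge0$ with $\|\xi_k\|_Y\le K$ and $|\xi_k\cdot z_k|\ge\|z_k\|/4$. With probability $\|z_k\|$, set $\xi=\xi_k$ and $z=z_k/(\xi_k\cdot z_k)$. Then $\E|g\cdot z|\le4\sum_k|g\cdot z_k|\le\eta\|g\|_Y$.

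For $L^p$, divide $S$ into $N$ sets of equal measure and draw one, $A$, uniformly. Set $\xi=N^{1/p}\one_A$ and $z=N^{1-1/p}\one_A$. Then $\|\xi\|_p=\xi\cdot z=1$ and $\E|g\cdot z|\le N^{-1/p}\|g\|_p$.
\end{proof}

\begin{theorem}\label{prev}
Let $E$ be regular. There is a random density $X$, with values in a compact subset of $\D(E)$, such that for each $f\in E$, with probability one, $f+\lambda X$ is complete for all $\lambda>0$. If $E=L^p(\Omega)$ with $1\le p<\infty$, the same holds with positive completeness. Consequently:
\begin{itemize}
\item[(i)] if bidders are risk neutral, the priors that permit extraction are prevalent in $\D(E)$;
\item[(ii)] the priors that permit extraction for every profile of risk neutral or risk averse bidders are prevalent in $\D(L^p(\Omega))$.
\end{itemize}
\end{theorem}

\begin{proof}
For each bidder, take a countable set of nonzero, nonnegative polynomials that is uniformly dense among the nonnegative continuous functions on $T_i$. List all pairs consisting of a bidder and one of his polynomials as $(i_j,e_j)$, $j\ge1$, with each pair occurring infinitely often. In what follows, the $j$-th objects refer to bidder $i_j$.

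Choose $a_j>0$ so that $\|a_je_j\xi\|_E\le2^{-j}$ whenever $\|\xi\|_Y\le K$. Let $(\xi_j,z_j)$ be independent pairs from Lemma \ref{test}, with $\eta_j=2^{-j}a_j$. Set
\[
W=\sum_ja_je_j\xi_j,\qquad W_j=W-a_je_j\xi_j.
\]
The series is a continuous function on a countable product of finite sets, so $W$ takes values in a compact set. It is nonnegative and has positive integral. Also $\|W_j\|_E\le1$, and $W_j$ is independent of $z_j$.

Fix $f\in E$. Since $\xi_j\cdot z_j=1$, for each $\lambda>0$ we have
\begin{equation}\label{recover}
\frac{(f+\lambda W)[z_j]}{\lambda a_j}-e_j=\frac1\lambda\,\frac{f[z_j]}{a_j}+\frac{W_j[z_j]}{a_j}.
\end{equation}
By Lemma \ref{test} and regularity, $\E\|g[z_j]\|_1\le K\eta_j\|g\|_E$ for every $g\in E$. Apply this to $f$ and, conditionally, to $W_j$. It follows that
\[
\E\sum_j\frac{\|f[z_j]\|_1+\|W_j[z_j]\|_1}{a_j}<\infty.
\]
So with probability one the right side of (\ref{recover}) tends to $0$ in $L^1$, for all $\lambda>0$ at once. Each polynomial on the list recurs infinitely often, and is therefore a limit of functions $(f+\lambda W)[z]$. Thus $f+\lambda W$ is complete, and is positively complete if the $z_j$ are nonnegative. Since this holds for all $\lambda>0$, we can take $X=W/\int W$.

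For fixed $z$, the map $f\mapsto f[z]$ is continuous. Completeness and positive completeness require approximating each of countably many functions, so each defines a $G_\delta$ set. Let $N$ be the set of densities without the relevant property. Given $c\in\D(E)$ and $\delta$, let $\mu$ be the law of $c+\lambda(X-c)$, with $0<\lambda<\delta$ small. Its support is as required in Definition 1. For any $x\in E$, taking $f=(1-\lambda)c-x$ above gives $\mu(N+x)=0$. So $N$ is shy. Claims (i) and (ii) follow from Lemma \ref{complete} and Theorem \ref{char}.
\end{proof}

We turn to the uniform notion of extraction in McAfee and Reny (1992). Let $\D_{++}^\alpha$ be the set of strictly positive densities in $C^\alpha(\Omega)$. It is convex and relatively open in $\D(C^\alpha(\Omega))$. For these densities we use the continuous version of beliefs. Since $c+\lambda(X-c)$ is strictly positive whenever $c$ is and $\lambda<1$, the proof of Theorem \ref{prev}(i) also gives prevalence in $\D_{++}^\alpha$. With any H\"older smoothness, more is true.

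\begin{theorem}\label{holder}
Let $\alpha>0$. For a prevalent set of priors in $\D_{++}^\alpha$, every bidder's types satisfy probabilistic independence. Moreover, under these priors, if bidders are risk neutral and valuations are continuous, then for each $\varepsilon>0$ there is an efficient dominant strategy auction in which every type's interim utility lies in $[0,\varepsilon]$.
\end{theorem}

\begin{proof}
We repeat the last proof with pairs $(\xi,z)$ for which (\ref{recover}) tends to $0$ uniformly. Below, $C$ denotes constants depending only on $\alpha$ and the dimensions.

Let $d=\dim S$. Choose a smooth $\psi$ with compact support in $(0,1)^d$, orthogonal to all polynomials of degree at most $\alpha$, with $\int\psi^2=1$. For an integer $N$ and independent fair signs $\sigma_b$, $b\in\{0,\dots,N-1\}^d$, set
\[
\zeta(s)=\sum_b\sigma_b\psi(Ns-b),\qquad\xi=N^{-\alpha}(\zeta+\|\psi\|_\infty),\qquad z=N^\alpha\zeta.
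\]
Then $\xi\ge0$, $\|\xi\|_{C^\alpha}\le C$, and $\xi\cdot z=1$.

Let $g\in C^\alpha(\Omega)$ with $\|g\|\le M$, where $M\geq 1$. Subtracting a Taylor polynomial on each small cube shows that $g[z](t)=\sum_b\sigma_bc_b(t)$ with $|c_b(t)|\le CMN^{-d}$. By Hoeffding's inequality, for each $t$,
\[
\Pr\big(|g[z](t)|>N^{-1/4}\big)\le2\exp\big(-N^{1/2}/(CM^2)\big).
\]
Also $|g[z](t)-g[z](t')|\le CMN^\alpha|t-t'|^{\min(\alpha,1)}$. Hence there is a net in $T$ with at most $CN^C$ points that determines $g[z]$ to within $CM/N$. A union bound gives
\[
\Pr\big(\|g[z]\|_\infty>N^{-1/4}+CM/N\big)\le CN^C\exp\big(-N^{1/2}/(CM^2)\big).
\]

Construct $W$ as before from independent pairs of this kind, with $N_j\ge2^j$ and $N_j^{-1/4}\le2^{-j}a_j$. Apply the last bound to $f$ and, conditionally, to $W_j$. By the Borel--Cantelli lemma, (\ref{recover}) almost surely tends to $0$ uniformly. As before, it follows that for a prevalent $G_\delta$ set of densities $f$, the set $\{f[z]\}$ is dense in $C(T)$ for each bidder.

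For such a density, the functions $t\mapsto\pi(t)\cdot z$ are dense in $C(T)$, since $f[1]$ is continuous and positive. This implies probabilistic independence. Finally, a bidder's interim rent $v$ in the second price auction is continuous. Choose $z$ with $v-\varepsilon\le\pi(\cdot)\cdot z\le v$, and charge him $z(t_{-i})$ in addition. This charge does not depend on his own report.
\end{proof}

Smoothness cannot be dropped. The obstacle is the one in Example 1: sufficiently many rare types can reproduce the beliefs of common ones.

\begin{theorem}\label{nonshy}
There is a subset of $\D_{++}^0$ that is not shy, on which bidder 1's types violate probabilistic independence, and continue to do so after any null set of types is removed. The priors in this subset that permit extraction from risk neutral bidders also form a set that is not shy.
\end{theorem}

\begin{proof}
Let $\mathcal{N}$ be the set of priors in $\D_{++}^0$ with the stated violation, and put $\eta=1/8$. We claim the following. If $\mathcal{H}\subseteq C(\Omega)$ is compact, and its elements have integral $0$ and norm at most $\eta$, then $f+\mathcal{H}\subseteq\mathcal{N}$ for some $f$.

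The claim gives the result. Let $\mu$ be any compactly supported probability measure on $\D_{++}^0$, and let $g_0$ be in its support. The part of the support within $\eta$ of $g_0$ has positive measure, and by the claim it lies in a translate of $\mathcal{N}$. So $\mathcal{N}$ is not shy. By Theorem \ref{prev}, the priors that do not permit extraction are shy, and removing them leaves a set that is not shy.

To prove the claim, let $H=\{h(t,\cdot):h\in\mathcal{H},\,t\in T\}$, a compact subset of $C(S)$. We first place $H$ in the convex hull of a null sequence, as in Grothendieck's compactness principle. Let $F_0=\{0\}$, and for $k\ge1$ let $F_k$ be a finite $4^{-k}\eta$-net in $H$. List as $g_1,g_2,\dots$ all functions $2^k(y-y')$ with $k\ge1$, $y\in F_k$, $y'\in F_{k-1}$, and $\|y-y'\|\le5\cdot4^{-k}\eta$, adding zeros if necessary. Then $\|g_l\|\le3\eta$ and $g_l\to0$. By telescoping,
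\[
H\subseteq\mathcal{C}=\Big\{\sum_l\beta_lg_l:\sum_l|\beta_l|\le1\Big\}.
\]
The set $\mathcal{C}$ is symmetric and closed under countable convex combinations. Each of its elements is a countable convex combination of the functions $\pm g_l$.

Choose pairwise disjoint open balls $O$ and $O_l^\pm$, $l\ge1$, in $T$, with $O_l^+$ and $O_l^-$ of equal radius. Choose continuous functions $\chi_l^\pm:T\to[0,1]$, translates of each other, that are supported in $O_l^\pm$ and equal to $1$ on a smaller ball. Set
\[
f(t,s)=1+2\sum_l\big(\chi_l^+(t)-\chi_l^-(t)\big)g_l(s).
\]
The series converges uniformly. For $h\in\mathcal{H}$, the function $f+h$ has integral $1$ and is at least $1-7\eta>0$.

Fix $h\in\mathcal{H}$, a null set of types, and $r\in O$. Choose types $t_l^\pm$ outside the null set with $\chi_l^\pm(t_l^\pm)=1$. Put $x_0=h(r,\cdot)\in\mathcal{C}$. Given $x_j\in\mathcal{C}$, choose probability weights $w_{jl}^\pm$ with $\sum_{l,\pm}\pm w_{jl}^\pm g_l=x_j$, and set
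\[
x_{j+1}=-\sum_{l,\pm}w_{jl}^\pm\,h(t_l^\pm,\cdot)\in\mathcal{C}.
\]
Then $\sum_{l,\pm}w_{jl}^\pm(f+h)(t_l^\pm,\cdot)=1+2x_j-x_{j+1}$. Multiply by $2^{-j-1}$ and sum over $j\ge0$. The right side telescopes to $1+x_0=(f+h)(r,\cdot)$. After normalizing by the marginal densities, this expresses $\pi(r)$ as a countable convex combination of the beliefs $\pi(t_l^\pm)$. As $r\in O$ was arbitrary, $f+h\in\mathcal{N}$.
\end{proof}

\section{Discussion}

Theorem \ref{prev} uses the same notion of negligibility as Heifetz and Neeman (2006), and reaches the opposite conclusion. On the universal type space, a type's beliefs are part of its description. Mixing two priors then leaves the types of each unchanged, and a rent that must be paid under one is still paid under the mixture. Among densities on a fixed space, mixing changes the beliefs of existing types, and an arbitrarily small admixture makes them distinguishable.

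For densities, the topological and measure-theoretic answers agree. The sets we construct are prevalent, hence dense, and they are $G_\delta$, so they are also residual. The disagreement in the literature therefore cannot be attributed to the notion of genericity alone. The choice of the space of priors matters.

Theorem \ref{char} also clarifies the role of risk neutrality. Risk aversion changes the relevant condition from one about averages of beliefs to one about likelihood ratios. It protects rents when densities are positive and continuous on a cube. It does not protect them in the normal model, or for almost every density in $L^p$.

These results have limits. Revenue is a supremum, and the payments that approach it may grow without bound. We assume that the seller knows each bidder's utility function, and that utility is unbounded below. We do not treat privately known risk attitudes, or the ambiguous beliefs studied by Lopomo, Rigotti, and Shannon (2022a, b).

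\section{Appendix}

\noindent{\bf Proof of Lemma \ref{coupling}:} Identify $S$ with a Borel subset of $[0,1]$, so that $\pi$ takes values in the compact metrizable space $X=\Delta([0,1])$. Let $\mathcal{S}$ be the cone of finite minima of the functions $x\mapsto x\cdot z$, where $z\in C([0,1])$ is nonnegative in the first case and arbitrary in the second. Let $\bar\mu,\bar\nu$ be the images of $\mu,\nu$ under $\pi$. Theorem \ref{balayage} gives measures $M_x$ with $\bar\nu=\int M_x\,\bar\mu(dx)$ and
\[
\int x'\,M_x(dx')\le x,
\]
with equality in the second case.

Disintegrate $\nu=\int\nu_{x'}\,\bar\nu(dx')$, where for $\bar\nu$-almost every $x'$ the probability measure $\nu_{x'}$ is concentrated on $\pi^{-1}(x')$. Set $L_r=\int\nu_{x'}\,M_{\pi(r)}(dx')$. Then $\int L_r\,\mu(dr)=\nu$. For $\mu$-almost every $r$, the measure $M_{\pi(r)}$ gives no mass to the exceptional $x'$. For these $r$ we have $\int\pi(t)L_r(dt)=\int x'\,M_{\pi(r)}(dx')$, and the result follows. \qed

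\noindent{\bf Proof of Theorem \ref{finite}:} Suppose such a set $A$ exists, and let $\gamma$ be calibrated. For almost every $r$, we have $r\in A$ and $\gamma_r(A)=1$. If $\gamma_r\ne\delta_r$, then conditioning $\gamma_r$ on $A\setminus\{r\}$ gives a measure whose mean belief is again $\pi(r)$. In finite dimensions, a mean lies in the convex hull of any set that carries the measure. This contradicts the choice of $A$, so $\gamma$ is truthful.

Conversely, let $k=|S|$, and consider the Borel set
\[
Z=\big\{(r,t_1,\dots,t_k):t_j\ne r\ \ \forall j,\quad\pi(r)\in\mathrm{co}\{\pi(t_1),\dots,\pi(t_k)\}\big\}.
\]
By the duality theorem of Kellerer (1984), in the form given by Beiglb\"ock et al.\ (2009, Proposition 2.1), one of two alternatives holds. Either there is an $m$-null set containing some coordinate of every point of $Z$, or there is a nonzero measure $\Gamma$ on $Z$ with all marginals at most $m$.

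In the first case, Carath\'eodory's theorem shows that the complement of the null set is the required set $A$. In the second, choose Borel convex weights $\beta_j$ on $Z$ with $\pi(r)=\sum_j\beta_j\pi(t_j)$, for instance those of least Euclidean norm. Let $\gamma$ be the sum over $j$ of the images of $\beta_j\Gamma$ under the projection to $(r,t_j)$. This is a nonzero calibrated plan that gives no mass to the diagonal, so calibrated independence fails. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{2pt}}
\item Anderson, R. M., and W. R. Zame (2001): ``Genericity with Infinitely Many Parameters,'' \emph{Advances in Theoretical Economics}, 1.
\item Andrews, D. W. K. (2017): ``Examples of $L^2$-Complete and Boundedly-Complete Distributions,'' \emph{Journal of Econometrics}, 199.
\item Beiglb\"ock, M., M. Goldstern, G. Maresch, and W. Schachermayer (2009): ``Optimal and Better Transport Plans,'' \emph{Journal of Functional Analysis}, 256.
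\item Chen, X., V. Chernozhukov, S. Lee, and W. K. Newey (2014): ``Local Identification of Nonparametric and Semiparametric Models,'' \emph{Econometrica}, 82.
\item Chen, Y.-C., and S. Xiong (2013): ``Genericity and Robustness of Full Surplus Extraction,'' \emph{Econometrica}, 81.
\item Cr\'emer, J., and R. P. McLean (1985): ``Optimal Selling Strategies under Uncertainty for a Discriminating Monopolist when Demands are Interdependent,'' \emph{Econometrica}, 53.
\item Cr\'emer, J., and R. P. McLean (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56.
\item Dvoretzky, A., and C. A. Rogers (1950): ``Absolute and Unconditional Convergence in Normed Linear Spaces,'' \emph{Proceedings of the National Academy of Sciences}, 36.
\item Dworczak, P., and A. Kolotilin (2024): ``The Persuasion Duality,'' \emph{Theoretical Economics}, 19.
\item Es\H{o}, P. (2005): ``An Optimal Auction with Correlated Values and Risk Aversion,'' \emph{Journal of Economic Theory}, 125.
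\item Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39.
\item Gizatulina, A., and M. Hellwig (2017): ``The Generic Possibility of Full Surplus Extraction in Models with Large Type Spaces,'' \emph{Journal of Economic Theory}, 170.
\item Heifetz, A., and Z. Neeman (2006): ``On the Generic (Im)Possibility of Full Surplus Extraction in Mechanism Design,'' \emph{Econometrica}, 74.
\item Hunt, B. R., T. Sauer, and J. A. Yorke (1992): ``Prevalence: A Translation-Invariant `Almost Every' on Infinite-Dimensional Spaces,'' \emph{Bulletin of the American Mathematical Society}, 27.
\item Kellerer, H. G. (1984): ``Duality Theorems for Marginal Problems,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 67.
\item Lopomo, G., L. Rigotti, and C. Shannon (2022a): ``Detectability, Duality, and Surplus Extraction,'' \emph{Journal of Economic Theory}; arXiv:1905.12788.
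\item Lopomo, G., L. Rigotti, and C. Shannon (2022b): ``Uncertainty and Robustness of Surplus Extraction,'' \emph{Journal of Economic Theory}; arXiv:1811.01320.
\item McAfee, R. P., and P. J. Reny (1992): ``Correlated Information and Mechanism Design,'' \emph{Econometrica}, 60.
\item Meyer, P.-A. (1966): \emph{Probability and Potentials}. Blaisdell.
\item Mirrlees, J. A. (1999): ``The Theory of Moral Hazard and Unobservable Behaviour: Part I,'' \emph{Review of Economic Studies}, 66.
\item Pi\~neiro, C., and L. Rodr\'iguez-Piazza (1992): ``Banach Spaces in Which Every Compact Lies Inside the Range of a Vector Measure,'' \emph{Proceedings of the American Mathematical Society}, 114.
\item Rahman, D. (2012): ``Surplus Extraction on Arbitrary Type Spaces,'' working paper, University of Minnesota.
\item Robert, J. (1991): ``Continuity in Auction Design,'' \emph{Journal of Economic Theory}, 55.
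\item Strassen, V. (1965): ``The Existence of Probability Measures with Given Marginals,'' \emph{Annals of Mathematical Statistics}, 36.
\end{list}

\end{document}
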